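# Empirical Bernstein Inequality Without Stratification: Application to Conservative Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peel, Anthoine and Ralaivola [2013] bound the average risk of an online learner by substituting an observed variance into Freedman's inequality. We ask for which learners such a bound is valid. It fails for general learners, whatever the constants. We show that it holds, with corrected constants, for every conservative (mistake-driven) classifier, with no stability assumption and no iterated logarithm of the variance or the sample size. We also find the exact asymptotic worst-case probability of exceeding $x$ estimated standard errors. It is $\bar\Phi(x)+\frac14e^{-x^2/2}$ when the remainder term lies between $n^{-1}$ and $n^{-2/3}$, and the Gaussian tail $\bar\Phi(x)$ when it lies between $n^{-2/3}$ and $n^{-1/2}$.

## 1 INTRODUCTION

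An online learner reads $n$ i.i.d. examples and tests each of its hypotheses on the next example. One would like to bound the average risk $\bar R_n$ of these hypotheses by their average observed loss $\hat R_n$. The inequality of Freedman [1975] does so at a variance level fixed in advance. To use the realized variance, Cesa-Bianchi and Gentile [2008] *stratify*: they take a union bound over its possible values and pay a logarithm. Later empirical Bernstein bounds for a varying conditional mean [Howard et al., 2021, Chugg and Ramdas, 2025] reduce the price, at best, to an iterated logarithm. The intervals of Waudby-Smith and Ramdas [2024] avoid it, but require a constant conditional mean.

Peel et al. [2013] estimate the variance by a statistic $\hat V_n$ that tests each hypothesis on two consecutive examples, and they substitute it into Freedman's inequality without stratifying. This step is invalid, and their bound is false in general (Proposition 1). The counterexample, however, is a learner that monitors its own test results. Which learners are unable to do this?

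We study conservative learners, such as the Perceptron, whose hypothesis depends only on the examples they have misclassified. For all of them and all distributions, we prove that with probability at least $1-\delta$,

$$\bar R_n\le \hat R_n+\sqrt{\frac{2\hat V_n\Lambda}{n}}+\frac{5\Lambda}{n},\qquad \Lambda=\ln\frac{30}{\delta}+\frac12\ln\ln\frac{30}{\delta}. \tag{1}$$

We then determine the limiting worst-case probability of the event

$$\bar R_n>\hat R_n+x\sqrt{\hat V_n/n}+c_n/n. \tag{2}$$

| Learners | Remainder | Limit |
|---|---|---|
| all | $0\le c_n\ll n^{1/2}$ | $1$ |
| conservative | $1\ll c_n\ll n^{1/3}$ | $\alpha(x):=\bar\Phi(x)+\frac14e^{-x^2/2}$ |
| conservative | $n^{1/3}\ll c_n\ll n^{1/2}$ | $\bar\Phi(x)$ |

The function $\alpha$ is due to Proschan and Hunsberger [1995], who obtained it as the maximal error of a clinical trial whose size is chosen after one interim analysis. A conservative learner never observes its error rate, but the fixed horizon can act as one such analysis, and as no more than one.

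Survival times of conservative hypotheses have long been used to select or weight them [Gallant, 1990, Freund and Schapire, 1999]. Hanneke and Kontorovich [2021] bound the final risk of a conservative learner cycled until it is consistent. Gaussian limits for stopped sums and martingales usually require the variance to stabilize [Anscombe, 1952, Hall and Heyde, 1980], and recent ones for online evaluation assume a stable algorithm [Jia et al., 2024, Pardeshi et al., 2025]. We need neither consistency nor stabilization.

Section 2 collects facts about geometric waiting times. Section 3 proves the two main probabilistic results. Section 4 transfers them to online learning, and Section 5 specializes them to the Perceptron.

## 2 PRELIMINARIES

### 2.1 Martingales Stopped at a Deadline

**Definition 1** (Deadline model)**.** Fix $p_1,\dots,p_n\in(0,1]$ and put $q_j=1-p_j$. Let $T_1,\dots,T_n$ be independent, with $\mathbb P[T_j=t]=p_jq_j^{t-1}$ for $t\ge1$. Set $\xi_j=p_jT_j-1$ and

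$$S_m=\sum_{j\le m}T_j,\qquad Y_m=\sum_{j\le m}\xi_j,\qquad v_m=\sum_{j\le m}q_j,\qquad K=\min\{m:S_m\ge n\}.$$

We write $\mu_m$ and $s_m$ for the mean and standard deviation of $S_m$.

The martingale $Y_m$ has variance $v_m$. It is stopped when the clock $S_m$ reaches the deadline $n$. The variance $v_K$ is random and can range over many orders of magnitude.

### 2.2 Geometric Waiting Times

**Lemma 1.** *Let $T,T'$ be independent geometric variables with parameter $p=1-q$. Let $\xi=pT-1$ and $0\le\theta<1$.*

*(a) We have $\mathbb E\xi=0$, $\mathbb E\xi^2=q$, $\mathbb E|\xi|^3\le3q$ and $\ln\mathbb Ee^{\theta\xi}\le q\theta^2/(2-2\theta)$.*

*(b) Tilting the law of $T$ by $e^{\theta\xi}$ gives a geometric law whose parameter $p(\theta)=1-q(\theta)$ satisfies*
$$(1-\theta)p\le p(\theta)\le p,\qquad \frac{q(\theta)}{p(\theta)}\le\frac{q}{(1-\theta)p}.$$

*(c) For every integer $k$,*
$$p\,\mathrm{Cov}(T,\mathbb 1_{[T\ge k]})=(k-1)\mathbb P[T=k]=\frac qp\,\mathbb P[T+T'=k].$$

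*Proof.* We have $\ln\mathbb Ee^{u(T-1)}=\sum_{i\ge1}q^i(e^{ui}-1)/i$. For $k\ge2$, the $k$-th cumulant of $\xi$ is therefore
$$p^k\sum_{i\ge1}i^{k-1}q^i\le p^k\sum_{i\ge1}i(i+1)\cdots(i+k-2)\,q^i=(k-1)!\,q.$$
Summing the cumulant series gives the exponential bound. Also $\mathbb E\xi^4\le6q+3q^2\le9q$, so Cauchy–Schwarz gives the third moment. Part (b) follows from $q\le q(\theta)=qe^{\theta p}\le q/(1-\theta p)$. In (c), all three terms vanish for $k\le1$ and equal $(k-1)pq^{k-1}$ for $k\ge2$. □

### 2.3 Local and Gaussian Approximations

Bobkov et al. [2022, Proposition 7.4] prove that a log-concave law on the integers with standard deviation $s$ has no atom larger than $1/s$. Sums of independent geometric variables are log-concave, and hence unimodal.

**Lemma 2.** *Let $X=S_m-m$. Then $\mathbb P[X=k]\le1/s_m$ for all $k$, and $k\,\mathbb P[X=k]\le2$ whenever $k\ge2\mathbb EX$.*

*Proof.* The first claim is the cited result. By Lemma 1(c), with independent copies $T_j'$,
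$$k\,\mathbb P[X=k]=\sum_{j\le m}\frac{q_j}{p_j}\mathbb P[X+T_j'=k]\le\mathbb EX\cdot\max_i\mathbb P[X=i].$$
A mode $k^*$ thus satisfies $k^*\le\mathbb EX$. For positive $k\ge2\mathbb EX$, unimodality gives $\mathbb P[X=k]\le1/(k-k^*+1)\le2/k$. □

Goldstein [2010, Theorem 1.1] proves that a sum of independent centered variables $X_j$ with total variance $\sigma^2$ is within $L^1$ Wasserstein distance $\sigma^{-2}\sum_j\mathbb E|X_j|^3$ of $\mathcal N(0,\sigma^2)$. With Lemma 1(a) and the quantile coupling, this gives the following.

**Lemma 3.** *For every index set $J$ there is a standard normal variable $G$, a function of $(T_j)_{j\in J}$ and an independent uniform variable, such that*
$$\mathbb E\Big|\sum_{j\in J}\xi_j-\Big(\sum_{j\in J}q_j\Big)^{1/2}G\Big|\le3.$$

## 3 BERNSTEIN INEQUALITY AT A DEADLINE

### 3.1 Finite-Sample Inequality

**Theorem 1** (Bernstein inequality without stratification)**.** *In every deadline model and for every $L>0$,*
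$$\mathbb P\left[Y_K\ge\sqrt{2Lv_K}+2L\right]\le(3+4\sqrt L)\,e^{-L}.$$

We use a different exponential tilt for each value of $K$, as in maximal leakage arguments [Esposito et al., 2021]. The main step is to show that the total cost of these tilts does not depend on the model. Let $\mathbb P_\theta$ have density proportional to $e^{\theta Y_n}$, and define the nonincreasing sequence $\theta_m\in(0,\frac12]$ by
$$\frac{\theta_m}{1-\theta_m}=\min\left\{1,\sqrt{2L/v_m}\right\}.$$

**Lemma 4.** $\sum_{m=1}^n\mathbb P_{\theta_m}[K=m]\le3+4\sqrt L$.

*Proof.* Let $F_m(\theta)=\mathbb P_\theta[S_m\ge n]$, so that $F_0=0$, $F_n=1$ and $\mathbb P_\theta[K=m]=F_m(\theta)-F_{m-1}(\theta)$. The sum equals
$$1+\sum_{m=1}^{n-1}\int_{\theta_{m+1}}^{\theta_m}F_m'(\theta)\,d\theta. \tag{3}$$
Apply Lemma 1(c) to each $T_j$ conditionally on the others, and then Lemma 1(b):
$$\begin{aligned}
F_m'(\theta)&=\sum_{j\le m}p_j\,\mathrm{Cov}_\theta(T_j,\mathbb 1_{[S_m\ge n]})\\
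&=\sum_{j\le m}\frac{p_j}{p_j(\theta)}\,\mathbb E_\theta\big[(T_j-1)\mathbb 1_{[S_m=n]}\big]
\le\frac{(n-m)\,\mathbb P_\theta[S_m=n]}{1-\theta}.
\end{aligned}$$

Let $l$ be the first index $m<n$ with $2\mathbb E_{\theta_m}[S_m-m]>n-m$, and let $l=n$ if there is none. For $m<l$ and $\theta\le\theta_m$, Lemma 2 under $\mathbb P_\theta$ gives $F_m'(\theta)\le2/(1-\theta)$. These indices contribute at most $2\ln2$ to (3).

Suppose that $l<n$, and put $u=1/(1-\theta_l)\in[1,2]$. By Lemma 1(b) and Cauchy–Schwarz,
$$n-l<2u\sum_{j\le l}\frac{q_j}{p_j}\le2u\sqrt{v_l}\,s_l.$$
Tilting increases the variances, so $\mathbb P_\theta[S_m=n]\le1/s_l$ for all $m\ge l$. The indices $m\ge l$ therefore contribute at most
$$2u\sqrt{v_l}\int_0^{\theta_l}\frac{d\theta}{1-\theta}=2\sqrt{v_l}\,u\ln u\le(4\ln2)(u-1)\sqrt{v_l}\le(4\ln 2)\sqrt{2L},$$
where we used the convexity of $u\ln u$ on $[1,2]$. Finally, $1+2\ln2<3$ and $4\sqrt2\ln2<4$. □

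*Proof.* (Theorem 1) Let $b_m=\sqrt{2Lv_m}+2L$ and $z=\theta_m/(1-\theta_m)$. For both possible values of $z$ we have $b_m\ge L+L/z+v_mz/2$, which is equivalent to
$$\theta_mb_m-\frac{v_m\theta_m^2}{2(1-\theta_m)}\ge L.$$
The event $\{K=m,\,Y_m\ge b_m\}$ depends only on $T_1,\dots,T_m$. By a change of measure and Lemma 1(a), its probability is at most $e^{-L}\mathbb P_{\theta_m}[K=m]$. Sum over $m$ and use Lemma 4. □

### 3.2 Gaussian Structure

The next theorem shows that the deadline acts like a single interim analysis, held at a nonrandom index $r$.

**Theorem 2** (One interim analysis)**.** *For every $\epsilon\in(0,\frac12)$ there is $w(\epsilon)$ with the following property. For every deadline model and every $w\ge w(\epsilon)$, there are a nonrandom index $r\ge0$ and variables $G_1,G_2$, on an extended probability space, such that:*

*(a) the law of $(G_1,G_2)$ is within total variation distance $\epsilon$ of $\mathcal N(0,I_2)$;*

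*(b) outside an event of probability $7\epsilon$, the condition $v_K\ge w$ implies $K\ge r$ and*
$$\left|Y_K-\sqrt{v_r}\,G_1-\sqrt{v_K-v_r}\,G_2\right|\le3\epsilon\sqrt{v_K}.$$

*If $w\ge w(\epsilon)n^{2/3}$, one can take $r=0$.*

The idea is that, after index $r$, almost all of the variance comes from waiting times whose fluctuations are too small to affect the clock.

*Proof.* The letter $C$ denotes constants depending only on $\epsilon$, and $w(\epsilon)$ is taken sufficiently large throughout.

*Step 1: locating $K$.* Let $a$ be the first index with $\mathbb P[K\le a]\ge\epsilon$, and let $b<n$ be the last with $\mathbb P[K>b]\ge\epsilon$. Then $a\le K\le b+1$ with probability at least $1-2\epsilon$. Chebyshev's inequality gives $n-\mu_a\le s_a/\sqrt\epsilon$, and $\mu_m-n\le s_m/\sqrt\epsilon$ for $m\le b$. Hence, for $a\le m\le b$,
$$v_m-v_a\le\mu_m-\mu_a\le Cs_m,\qquad \mu_m\le n+Cs_m. \tag{4}$$

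*Step 2: a grid of variances.* Put $\eta=\epsilon^4$ and, for $k\ge0$,
$$w_k=(1+\eta)^k\max\{w,v_a\},\qquad m_k=\max\{m\le n:v_m<w_k\}.$$
Let $\kappa$ be the number of indices $k\ge1$ with $m_k\le b$. For $1\le k\le\kappa$ we have $a\le m_k\le b$, and we set
$$A_k=\{S_{m_k}<n\}=\{v_K\ge w_k\}.$$
Let $A_0$ be the sure event and $A_{\kappa+1}=\emptyset$. The events $E_k=A_k\setminus A_{k+1}$, $0\le k\le\kappa$, form a partition. If $a\le K\le b+1$ and $v_K\ge w$, then $E_k$ implies $w_k\le v_K<w_{k+1}$.

For the general assertion, take $r=a$ and $\gamma_k=w_k^{-1/2}$. For the last assertion, take $r=0$ and $\gamma_k=w_k^{-1/2}+nw_k^{-3/2}$. In both cases,
$$\mu_{m_k}-\mu_r\le C\gamma_k\sqrt{w_k}\,s_{m_k}\qquad(1\le k\le\kappa). \tag{5}$$
For $r=a$ this is (4). For $r=0$, note that $v_{m_k}-v_a\ge w_k-1-w_{k-1}\ge\eta w_k/4$. Then (4) gives first $w_k\le Cs_{m_k}$ and next $\mu_{m_k}\le C(1+n/w_k)s_{m_k}$, which is (5).

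In both cases $\gamma_k\le2w(\epsilon)^{-1/2}(1+\eta)^{-k/2}$. Thus $\sum_k\gamma_k^{1/3}$ can be made as small as we wish.

*Step 3: resampling the short waiting times.* Fix $0\le k\le\kappa$ and let $d=\lceil\gamma_kw_k\rceil\le2\gamma_kw_k$. In each of the integer intervals $(r,m_k]$ and $(r,m_{k+1}]$, mark the $d$ indices with the largest means $1/p_j$, or all indices if there are fewer. Let $J$ be the set of unmarked indices in $(r,m_{k+1}]$. Replace $(T_j)_{j\in J}$ by independent copies, and let $E_k'$ be the event $E_k$ computed from the new sequence.

Consider $m=m_i$, where $i\in\{k,k+1\}$ and $1\le i\le\kappa$. Every $j\in J$ with $j\le m$ satisfies $1/p_j\le(\mu_m-\mu_r)/d$. The replacement changes $S_m$ by an integer $\Delta$, and (5) gives
$$\mathbb E\Delta^2\le2\sum_{j\in J,\,j\le m}p_j^{-2}\le\frac{2(\mu_m-\mu_r)^2}{d}\le C\gamma_ks_m^2.$$
If $s_m=0$, nothing changes. Otherwise put $t=\gamma_k^{1/3}s_m$. The event $\{S_m<n\}$ changes only if $|\Delta|>t$ or if $S_m$ is one of $2\lfloor t\rfloor$ specified integers. Chebyshev's inequality and Lemma 2 yield
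$$\mathbb P[E_k\triangle E_k']\le C\gamma_k^{1/3}. \tag{6}$$

*Step 4: the Gaussian variables.* Apply Lemma 3 to $\{1,\dots,r\}$ to obtain $G_1$, and to $J$ to obtain $G^{(k)}$, with independent auxiliary variables. Set $G_2=G^{(k)}$ on $E_k$. The pair $(E_k',G_1)$ is independent of $\big((T_j)_{j\in J},G^{(k)}\big)$.

For a Borel set $B\subset\mathbb R^2$, let $\psi(z)$ be the standard Gaussian measure of $\{z':(z,z')\in B\}$. Then
$$\mathbb P\big[E_k',\ (G_1,G^{(k)})\in B\big]=\mathbb E\big[\mathbb 1_{E_k'}\psi(G_1)\big].$$
Replace $E_k'$ by $E_k$ on both sides using (6), and sum over $k$. This proves (a).

*Step 5: the error.* Let $I_k=\{i\ge r:m_k<i\le m_{k+1}\}$. On $E_k$, the error in (b) at $K=i\in I_k$ is
$$\big(Y_r-\sqrt{v_r}\,G_1\big)+\sum_{j\in(r,i]\setminus J}\xi_j+\Big(\sum_{j\in J,\,j\le i}\xi_j-\sqrt{v_i-v_r}\,G^{(k)}\Big).$$
The first term exceeds $\epsilon\sqrt w$ in absolute value with probability at most $3/(\epsilon\sqrt w)$. By Kolmogorov's inequality, the second exceeds $\epsilon\sqrt{w_k}$ in absolute value for some $i\in I_k$ with probability at most $2d/(\epsilon^2w_k)\le C\gamma_k$.

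Let $\rho_k$ be the maximum over $I_k$ of the absolute value of the third term, with $\rho_k=0$ if $I_k$ is empty. For $i\in I_k$ we have $v_{m_{k+1}}-v_i\le\eta w_k$, so $\sum_{j\in J}q_j$ differs from $v_i-v_r$ by at most $2d+\eta w_k$. Lemma 3, together with Doob's inequality for the sums over $\{j\in J:j>i\}$, gives
$$\mathbb E\rho_k\le3+2\sqrt{\eta w_k}+\sqrt{2d+\eta w_k}\le4\epsilon^2\sqrt{w_k}.$$
Since $\rho_k$ is independent of $E_k'$, Markov's inequality and (6) give
$$\mathbb P\big[E_k,\ \rho_k>\epsilon\sqrt{w_k}\big]\le4\epsilon\,\mathbb P[E_k]+C\gamma_k^{1/3}.$$
The exceptional probabilities, including that of Step 1, total at most $6\epsilon+3/(\epsilon\sqrt w)+C\sum_k\gamma_k^{1/3}\le7\epsilon$. □

**Corollary 1.** *If $w\ge w(\epsilon)$ and $x>3\epsilon$, then*
$$\mathbb P\big[v_K\ge w,\ Y_K>x\sqrt{v_K}\big]\le\alpha(x-3\epsilon)+8\epsilon.$$
*If $w\ge w(\epsilon)n^{2/3}$, then for every real $x$ and either sign,*
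$$\mathbb P\big[v_K\ge w,\ \pm Y_K>x\sqrt{v_K}\big]\le\bar\Phi(x-3\epsilon)+8\epsilon.$$

*Proof.* By Cauchy–Schwarz,
$$\sqrt{v_r}\,G_1+\sqrt{v_K-v_r}\,G_2\le\sqrt{v_K}\sqrt{(G_1)_+^2+(G_2)_+^2}.$$
For a standard Gaussian pair and $x>0$, splitting into quadrants gives
$$\mathbb P\big[(G_1)_+^2+(G_2)_+^2>x^2\big]=\alpha(x). \tag{7}$$
This proves the first claim. The second is Theorem 2 with $r=0$. □

## 4 APPLICATION TO ONLINE LEARNING

### 4.1 Conservative Learners and the Instantaneous Variance Estimator

Let $z_1,z_2,\dots$ be i.i.d. with law $\mathcal D$, and let $h_t$ be the hypothesis held after $t$ examples. The loss $\ell(h,z)$ takes values in $\{0,1\}$, a loss of $1$ is a *mistake*, and $R(h)=\mathbb E_{z\sim\mathcal D}\,\ell(h,z)$. Define
$$\bar R_n=\frac1n\sum_{t=0}^{n-1}R(h_t),\qquad \hat R_n=\frac1n\sum_{t=0}^{n-1}\ell(h_t,z_{t+1}),$$
$$\hat V_n=\frac1{2n}\sum_{t=0}^{n-2}\big(\ell(h_t,z_{t+1})-\ell(h_t,z_{t+2})\big)^2.$$
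This is the estimator of Peel et al. [2013], normalized by $n$ instead of $n-1$. Their Theorem 3 asserts that, with probability at least $1-\delta$,
$$\bar R_n\le\hat R_n+\frac1n\sqrt{\beta_n\ln\frac2\delta}+\frac2{3n}\ln\frac2\delta,\qquad\beta_n=n\hat V_n+\sqrt{\frac{n-1}2\ln\frac2\delta}. \tag{8}$$
We abbreviate $N=n\hat R_n$, $D=n(\bar R_n-\hat R_n)$ and $W=n\hat V_n$.

**Definition 2** (Conservative learner)**.** A learner is *conservative* if its current hypothesis is a fixed measurable function of the ordered list of examples on which it has erred and of an independent random seed. The list does not record the times of the mistakes. The function may depend on $n$ and $\mathcal D$.

Let $g_j$ be the hypothesis held after $j-1$ mistakes and let $p_j=R(g_j)$. Let $T_j$ be the number of rounds of the infinite stream in which $g_j$ is used, including the round of its mistake. If some $g_{j^*}$ has risk zero, we instead set $p_j=T_j=1$ for all $j\ge j^*$, which freezes $Y_m$ and $v_m$. We keep the notation of Definition 1.

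**Lemma 5.** *For a conservative learner, the following statements hold.*

*(a) Given the seed and the whole sequence of misclassified examples, $T_1,\dots,T_n$ form a deadline model.*

*(b) We have $D\le Y_K+1$, $\ \mathbb E|D-Y_K|\le2$, $\ v_K\le N+1$ and $W\le N$.*

*(c) Put $v=v_{K-1}$. For $0<\lambda\le1$ and $L>0$, each of the inequalities*
$$v-W\le\frac{\lambda v}2+\frac L\lambda,\qquad W-v\le\lambda v+\frac L\lambda+\frac12$$
*holds with (unconditional) probability at least $1-2e^{-L}$.*

*Proof.* Given the past up to round $S_{j-1}$, and provided $R(g_j)>0$,
$$\mathbb P[T_j=t,\ z_{S_j}\in B]=p_jq_j^{t-1}\cdot\mathcal D\big(B\mid\ell(g_j,\cdot)=1\big).$$
Both factors depend on the past only through the seed and the earlier misclassified examples. Multiplying over $j$ proves (a).

If a hypothesis of risk zero is used by round $n$, then $D=Y_K$ and $v_K\le N$. Otherwise $N\in\{K-1,K\}$, so $v_K\le N+1$, and
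$$D-Y_K=(K-N)-p_K(S_K-n).$$
Memorylessness gives $\mathbb E[p_K(S_K-n)]\le1$. This proves the first three claims of (b).

Only two terms of $2W$ involving $g_j$ can be nonzero. They come from the round before its mistake and from the round of its mistake, and equal
$$U_j=\mathbb 1_{[T_j\ge2]},\qquad U_j'=1-\ell(g_j,z_{S_j+1}).$$
Set both to zero for $j\ge j^*$. They occur in $2W$ only if $S_j\le n$. Hence $W\le N$, and
$$0\le W-\frac12\sum_{j<K}(U_j+U_j')\le\frac12.$$

Let $\mathcal F_t$ be generated by the seed and $z_1,\dots,z_t$. The variable $U_j$ is $\mathcal F_{S_j}$-measurable and is Bernoulli$(q_j)$ given $\mathcal F_{S_{j-1}}$. The variable $U_j'$ is $\mathcal F_{S_{j+1}}$-measurable and is Bernoulli$(q_j)$ given $\mathcal F_{S_j}$. A Bernoulli$(q)$ variable $U$ satisfies $\mathbb Ee^{\lambda(q-U)}\le e^{q\lambda^2/2}$ and $\mathbb Ee^{\lambda(U-q)}\le e^{q\lambda^2}$. Apply Ville's maximal inequality to the resulting supermartingales, each in its own filtration. The bounds hold at all indices simultaneously, and averaging them at $K-1$ gives (c). □

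Some restriction on the learner is necessary, as the classical optional stopping argument [Robbins, 1952] shows.

**Proposition 1.** *Let $x>0$ and $0\le c_n=o(\sqrt n)$. The supremum of the probability of (2) over all learners and distributions tends to $1$.*

*Proof.* Let $z$ be uniform on $[0,1]$ and $\ell(h,z)=\mathbb 1_{[z<h]}$, so that the hypothesis $h\in[0,1]$ has risk $h$. Put $m=\lceil c_n^2+\sqrt n\rceil=o(n)$ and fix an integer $H>1$. The learner plays $1/2$ until the first mistake number $j\in[m,Hm]$ at which $S_j/2-j>(x+1)\sqrt j$, and plays $0$ afterwards.

If the switch occurs by round $n$, then $D>x\sqrt j+c_n$, while $W\le j$ by the count in Lemma 5. So (2) holds. Since $Hm=o(n)$, Donsker's theorem shows that the lower limit of the probability of this switch is at least
$$\mathbb P\big[\exists u\in[1,H]:\mathsf B_u>(x+1)\sqrt{2u}\big],$$
where $\mathsf B$ is a Brownian motion. This tends to $1$ as $H\to\infty$, by the law of the iterated logarithm. □

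The right side of (8) is at most that of (2) with $x=\sqrt{\ln(2/\delta)}$ and $c_n=O(n^{1/4})$. No change of constants can therefore repair (8) for all learners. The learner above changes its hypothesis only after a mistake. It violates Definition 2 only by reading the round number.

### 4.2 Empirical Bernstein Inequalities for Conservative Learners

**Theorem 3** (Empirical Bernstein inequality for conservative learners)**.** *For every conservative learner, every distribution, every $n$ and every $0<\delta\le1$, inequality (1) holds with probability at least $1-\delta$.*

*Proof.* We have $4\le\Lambda\le1.19\ln(30/\delta)$. Put $L=\Lambda-1$. Apply Theorem 1 conditionally, using Lemma 5(a). Apply also the first inequality of Lemma 5(c) for each $\lambda=2^{-i}$, $0\le i\le\lceil\log_2\Lambda\rceil$. The total failure probability is at most
$$e\big(7+4\sqrt\Lambda+2\log_2\Lambda\big)e^{-\Lambda}\le27\sqrt\Lambda\,e^{-\Lambda}\le\delta.$$

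Work outside the failure event. Let $v=v_{K-1}$, $\lambda^*=\sqrt{2L/v}$, and let $\lambda_0\le1/\Lambda$ be the smallest grid value. There are three cases.

- If $\lambda^*>1$, then $\sqrt{2Lv}\le2L$.
- If $\lambda_0\le\lambda^*\le1$, some grid value is within a factor $\sqrt2$ of $\lambda^*$. Thus $v\le W+\frac32\sqrt{Lv}$, which implies $\sqrt v\le\sqrt W+\frac32\sqrt L$.
- If $\lambda^*<\lambda_0$, then $v\le W+\lambda_0v$, which implies $Lv\le\Lambda W$.

In every case $\sqrt{2Lv}\le\sqrt{2\Lambda W}+2.13L$. Since $v_K\le v+1$,
$$D\le1+2L+\sqrt{2L}+\sqrt{2Lv}\le\sqrt{2\Lambda W}+5\Lambda.\qquad\square$$

The stitched bound of Howard et al. [2021] has a leading term of order $n^{-1}\sqrt{V(\ln\ln V+\ln(1/\delta))}$, where $V$ is a cumulative empirical variance. It holds for all learners and all horizons simultaneously. Theorem 3 removes the term $\ln\ln V$ for conservative learners at a fixed horizon. By Proposition 1, no bound valid for all learners can have the form (1).

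We now determine the best possible coefficient of $\sqrt{\hat V_n/n}$. Let $\pi_n(x,c)$ be the supremum of $\mathbb P[D>x\sqrt W+c]$ over conservative learners and distributions.

**Theorem 4** (Exact confidence level)**.** *Fix $x>0$.*

*(a) We have $\lim_{c\to\infty}\sup_n\pi_n(x,c)=\alpha(x)$. Moreover, $\pi_n(x,c_n)\to\alpha(x)$ if $1\ll c_n\ll n^{1/3}$.*

*(b) If $n^{1/3}\ll c_n\ll n^{1/2}$, then $\pi_n(x,c_n)\to\bar\Phi(x)$.*

*(c) Along any sequence of conservative learners and distributions for which $n^{1/3}\hat V_n\to\infty$ in probability,*
$$\frac{\bar R_n-\hat R_n}{\sqrt{\hat V_n/n}}\ \Longrightarrow\ \mathcal N(0,1).$$

*Proof.* *Upper bounds.* Fix a small $\epsilon>0$. Lemma 5(c), with $\lambda=\epsilon$ and $L=\ln(1/\epsilon)$, gives $|W-v_K|\le\epsilon v_K+C$ with probability at least $1-4\epsilon$, where $C$ depends only on $\epsilon$. After enlarging $w(\epsilon)$, we have on this event, for any $w\ge w(\epsilon)$,
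$$v_K\ge w\ \Rightarrow\ |W/v_K-1|\le2\epsilon,\qquad v_K<w\ \Rightarrow\ W\le2w. \tag{9}$$
For $c>1$, Kolmogorov's inequality in the conditional model gives $\mathbb P[v_K<w,\ D>c]\le w/(c-1)^2$. Combining this with (9) and Corollary 1,
$$\pi_n(x,c)\le\alpha\big(x\sqrt{1-2\epsilon}-3\epsilon\big)+12\epsilon+\frac{w}{(c-1)^2}.$$
Take $w=w(\epsilon)$, let $c\to\infty$, and then let $\epsilon\to0$. This gives the upper bounds in (a). With $w=w(\epsilon)n^{2/3}$, the same inequality holds with $\bar\Phi$ in place of $\alpha$, which gives the upper bound in (b).

*Normal limit.* Under the assumption of (c), the implications (9) show that $v_K/n^{2/3}\to\infty$ and $W/v_K\to1$ in probability. The second part of Corollary 1, used with both signs, gives $Y_K/\sqrt{v_K}\Rightarrow\mathcal N(0,1)$. Since $\mathbb E|D-Y_K|\le2$, claim (c) follows. A constant hypothesis of risk $1/2$ then gives the lower bound in (b).

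*Lower bound in (a).* By monotonicity in $c$, it suffices to treat $1\ll c_n\ll n^{1/3}$. We build a conservative learner that reproduces the sample size rule of Proschan and Hunsberger [1995]. Choose integers $m$ with $c_n^2\ll m\ll n^{2/3}$, fix an integer $H>1$, and put $p=(m+x\sqrt m)/n$. With the loss of Proposition 1, prescribe the risks
$$p_j=p\quad(j\le m),\qquad\frac1{p_j}=\frac{xm}p\left(\frac1{\sqrt{j-1}}-\frac1{\sqrt j}\right)\quad(m<j\le Hm),$$
followed by risk zero. In the second range $p_j$ is of order $m^{3/2}/n$, so all the risks tend to zero uniformly. By Lemma 1(a) and the invariance principle for triangular arrays, $(Y_{\lfloor um\rfloor}/\sqrt m)_{0\le u\le H}$ converges to a Brownian motion $\mathsf B$.

The variance of $S_{Hm}-S_m$ is $O(p^{-2})$. Hence, uniformly for $m\le j\le Hm$,
$$\frac p{\sqrt m}(S_j-n)=\frac{Y_m}{\sqrt m}-x\sqrt{\frac mj}+o_{\mathbb P}(1).$$
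For $j=\lfloor um\rfloor$ with $u<1$, the left side tends to $-\infty$ in probability. For $j\le Hm$, we have $N\ge j$ exactly when $S_j\le n$. It follows that
$$\frac Nm-\tau\Big(\frac{Y_m}{\sqrt m}\Big)\to0\ \text{ in probability},\qquad\tau(z)=\min\big\{H,\max\{1,x^2/z_+^2\}\big\}.$$
Thus $Y_N/\sqrt N$ converges in law to
$$\frac{G_1}{\sqrt{\tau(G_1)}}+\sqrt{1-\frac1{\tau(G_1)}}\;G_2, \tag{10}$$
with $G_1,G_2$ independent standard normal variables.

We have $D\ge Y_N$, $W\le N$ and $c_n=o(\sqrt m)$. Therefore $\liminf\pi_n(x,c_n)$ is at least the probability that (10) exceeds $x$. As $H\to\infty$, this event converges almost surely to
$$\{G_1>x\}\cup\Big\{G_1\le x,\ G_2>\sqrt{x^2-(G_1)_+^2}\Big\},$$
which has probability $\alpha(x)$ by (7). □

The remainder in (8) falls in the regime of Theorem 4(a). In that regime, the usual one-sided $95\%$ coefficient $1.645$ has a limiting worst-case error of about $11.5\%$, and the correct coefficient is about $2.06$. The last construction also shows that the exponent $1/3$ in (c) cannot be increased.

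**Corollary 2.** *For every $0<\delta<1$ there is a constant $c(\delta)$ such that, for every conservative learner, every distribution and every $n$, with probability at least $1-\delta$,*
$$\bar R_n\le\hat R_n+\sqrt{\frac{2\hat V_n\ln(1/\delta)}n}+\frac{c(\delta)}n.$$
*In particular, (8) with $2\beta_n$ in place of $\beta_n$ holds for all conservative learners once $n\ge n_0(\delta)$.*

*Proof.* Since $\alpha(x)\le\frac34e^{-x^2/2}$, the first claim is Theorem 4(a) at $x=\sqrt{2\ln(1/\delta)}$. For the second, Cauchy–Schwarz gives
$$\sqrt{2\beta_n\ln(2/\delta)}\ge\sqrt{2W\ln(1/\delta)}+\sqrt{2(\beta_n-W)\ln2}.$$
The last term is deterministic and tends to infinity with $n$. □

By the central limit theorem for a constant hypothesis, no factor smaller than $2$ works for all $\delta$.

**Case of a Real-Valued Loss Function** Randomized rounding extends Theorem 1 to losses in $[0,1]$, for learners that react only to maximal losses.

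**Corollary 3.** *Let $\ell$ take values in $[0,1]$, and suppose that Definition 2 holds with a mistake meaning a loss equal to $1$. For every $L>0$, with probability at least $1-(6+8\sqrt L)e^{-L}$,*
$$n\bar R_n\le n\hat R_n+\sqrt{2L(n\hat R_n+2)}+2L+2.$$

*Proof.* Attach an independent uniform variable $u$ to each example, and consider the binary loss $\mathbb 1_{[u\le\ell(h,z)]}$. The risks are unchanged. The learner is conservative for this loss, because its run can be replayed from the examples with binary loss $1$. Let $N'$ be their number among the first $n$ examples, and put $\phi(t)=t+1+\sqrt{2L(t+1)}+2L$. Theorem 1 and Lemma 5 give
$$\mathbb P[n\bar R_n>\phi(N')]\le(3+4\sqrt L)e^{-L}.$$
Given the original run, $N'$ is a sum of independent Bernoulli variables with mean $n\hat R_n$. Such a sum is at most the ceiling of its mean with probability at least $1/2$ [Jogdeo and Samuels, 1968]. Hence $\mathbb P[n\bar R_n>\phi(n\hat R_n+1)]$ is at most twice the displayed probability. □

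For these learners, this removes the factor $\ln(n\hat R_n+3)$ from the bound of Cesa-Bianchi and Gentile [2008].

## 5 BOUNDING THE AVERAGE RISK OF THE PERCEPTRON

### 5.1 Perceptron

Examples are pairs $(\boldsymbol x,y)$, with $\boldsymbol x$ in a separable Hilbert space and $y\in\{-1,1\}$. The Perceptron starts from $\mathbf w=0$ and predicts $1$ exactly when $\langle\mathbf w,\boldsymbol x\rangle\ge0$. After a wrong prediction it replaces $\mathbf w$ by $\mathbf w+y\boldsymbol x$.

It is conservative, so Theorem 3 applies with no margin assumption, norm bound or projection step. It updates only when the clipped hinge loss $\min\{1,(1-y\langle\mathbf w,\boldsymbol x\rangle)_+\}$ equals $1$, so Corollary 3 bounds its average risk for that loss too.

### 5.2 Asymptotically Exact Intervals Under Label Noise

With noisy labels the Perceptron never stops updating. The Gaussian interval is nevertheless asymptotically exact.

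**Corollary 4.** *Fix $\nu\in(0,\frac12]$ and $x>0$. For the Perceptron,*
$$\mathbb P\left[|\bar R_n-\hat R_n|\le x\sqrt{\hat V_n/n}\right]\longrightarrow1-2\bar\Phi(x),$$
*uniformly over all feature spaces and all distributions with $\nu\le\mathbb P[y=1\mid\boldsymbol x]\le1-\nu$.*

*Proof.* Every classifier has risk in $[\nu,1-\nu]$. Given $z_1,\dots,z_{t+1}$, the $t$-th squared difference in $\hat V_n$ therefore equals $1$ with probability at least $\nu$. By the Azuma–Hoeffding inequality, $\mathbb P[\hat V_n\ge\nu/4]\to1$ uniformly. Theorem 4(c) then applies along every sequence of such distributions, which proves the uniform limit. □

## 6 CONCLUSION AND OUTLOOKS

An unstratified bound of the form proposed by Peel et al. [2013] fails for general learners and holds for conservative ones. For the latter, the randomness of the variance costs at most one interim analysis, and asymptotically nothing once the cumulative variance is much larger than $n^{2/3}$.

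Two questions remain open. First, Theorem 3 is explicit but contains a term $\frac12\ln\ln(30/\delta)$, while Corollary 2 removes this term at the price of an unspecified constant $c(\delta)$. We do not know whether $c(\delta)=O(\ln(2/\delta))$ is possible. Second, Pegasos, the example of Peel et al. [2013], reads the round number through its step size, so our results do not cover it. We do not know whether some distribution makes it behave like the learner of Proposition 1.

## References

Francis J. Anscombe. Large-Sample Theory of Sequential Estimation. *Proceedings of the Cambridge Philosophical Society*, 48(4):600–607, 1952.

Sergey G. Bobkov, Arnaud Marsiglietti, and James Melbourne. Concentration Functions and Entropy Bounds for Discrete Log-Concave Distributions. *Combinatorics, Probability and Computing*, 31(1), 2022. arXiv:2007.11030.

Nicolò Cesa-Bianchi and Claudio Gentile. Improved Risk Tail Bounds for On-Line Algorithms. *IEEE Transactions on Information Theory*, 54(1):386–390, 2008.

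Ben Chugg and Aaditya Ramdas. Closed-Form Empirical Bernstein Confidence Sequences for Scalars and Matrices. arXiv:2512.21300, 2025.

Amedeo R. Esposito, Michael Gastpar, and Ibrahim Issa. Generalization Error Bounds via Rényi-, f-Divergences and Maximal Leakage. *IEEE Transactions on Information Theory*, 67(8):4986–5004, 2021.

David A. Freedman. On Tail Probabilities for Martingales. *The Annals of Probability*, 3(1):100–118, 1975.

Yoav Freund and Robert E. Schapire. Large Margin Classification Using the Perceptron Algorithm. *Machine Learning*, 37(3):277–296, 1999.

Stephen I. Gallant. Perceptron-Based Learning Algorithms. *IEEE Transactions on Neural Networks*, 1(2):179–191, 1990.

Larry Goldstein. Bounds on the Constant in the Mean Central Limit Theorem. *The Annals of Probability*, 38(4):1672–1689, 2010.

Peter Hall and Christopher C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

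Steve Hanneke and Aryeh Kontorovich. Stable Sample Compression Schemes: New Applications and an Optimal SVM Margin Bound. In *Algorithmic Learning Theory*, 2021.

Steven R. Howard, Aaditya Ramdas, Jon McAuliffe, and Jasjeet Sekhon. Time-Uniform, Nonparametric, Nonasymptotic Confidence Sequences. *The Annals of Statistics*, 49(2):1055–1080, 2021.

Zeyang Jia, Kosuke Imai, and Michael Lingzhi Li. Cramming Contextual Bandits for On-Policy Statistical Evaluation. arXiv:2403.07031, 2024.

Kumar Jogdeo and Stephen M. Samuels. Monotone Convergence of Binomial Probabilities and a Generalization of Ramanujan's Equation. *The Annals of Mathematical Statistics*, 39(4):1191–1195, 1968.

Kanad Pardeshi, Bryan Wilder, and Aarti Singh. OEUVRE: OnlinE Unbiased Variance-Reduced Loss Estimation. arXiv:2510.22744, 2025.

Thomas Peel, Sandrine Anthoine, and Liva Ralaivola. Empirical Bernstein Inequality for Martingales: Application to Online Learning. Preprint, 2013.

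Michael A. Proschan and Sally A. Hunsberger. Designed Extension of Studies Based on Conditional Power. *Biometrics*, 51(4):1315–1324, 1995.

Herbert Robbins. Some Aspects of the Sequential Design of Experiments. *Bulletin of the American Mathematical Society*, 58(5):527–535, 1952.

Ian Waudby-Smith and Aaditya Ramdas. Estimating Means of Bounded Random Variables by Betting. *Journal of the Royal Statistical Society, Series B*, 86(1):1–27, 2024.
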